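# The Capacity of a Useless Modality: Plateaus and Interpolation Thresholds in Pairwise Metric Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding a modality can only lower the optimal pairwise training risk of a Mahalanobis metric. We ask how far the risk falls when the new modality is pure noise, with $d$ Gaussian features on $n$ labelled samples. It falls in steps. For $d\ll\sqrt n$ it tracks the optimal population risk. Throughout $\sqrt n\ll d\ll n$ it stays on a plateau, whose height we identify. For two classes it reaches zero at a sharp threshold, which equals the threshold for linear separability. With two balanced classes and no informative features, the three levels are $1/2$, $1/4$ and $0$, and the last is reached at $d=n/2$. For $C$ equal classes, a perfect fit from noise alone becomes possible at $d\asymp n\sqrt{\log C/C}$, uniformly over $2\le C\le n/2$.

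## 1. Introduction

Multimodal metric learning combines several sources of features into one distance and trains it on pairs of samples. Huang et al. (2021) compared modality subsets through the quality of their latent representations. Zhou, Zhang and Liu (2026) carried this comparison over to pairwise losses and Mahalanobis metrics. Their closing argument seeks to quantify the drop in empirical risk when a modality set $\mathcal N$ grows to $\mathcal M$, and reads the drop as a benefit. To interpret such a drop, one needs to know what a modality with no information would achieve.

Existing generalization bounds (Verma and Branson, 2015; Cao et al., 2016) control overfitting from above under norm constraints, and do not give this baseline. Parameter counting is ambiguous. A metric has about $d^2/2$ parameters and faces about $n^2/2$ constraints, which suggests a transition at $d\asymp n$. Decoupling the sample into $n/2$ independent pairs suggests $d\asymp\sqrt n$. Both scales turn out to occur.

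The closest results concern storage capacity. Cover (1965) and Candès and Sur (2020) located the threshold for linear separability. Koehler and Sohn (2026), along with concurrent work that they cite, proved that $n$ Gaussian points lie on a centred ellipsoid up to $n=d^2/4$. Barnfield et al. (2026) proved that an unconstrained bilinear score can match $n$ Gaussian keys to their targets from $d^2=2n\log n$ onward, a value also predicted by Giorlandino et al. (2026). In that model each key has one partner. A metric must be positive semidefinite and must bring whole classes together, and a class may contain a constant fraction of the sample.

| Reference | Object fitted | Pair constraints | Semidefinite | Any class size |
|---|---|:-:|:-:|:-:|
| Cover; Candès and Sur | hyperplane | ✗ | ✗ | ✗ |
| Koehler and Sohn | ellipsoid | ✗ | ✓ | ✗ |
| Barnfield et al. | bilinear score | ✓ | ✗ | ✗ |
| **This paper** | metric | ✓ | ✓ | ✓ |

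To our knowledge, the following question has not been studied.

> *How much pairwise training risk can a modality remove if it carries no information?*

Our contributions are as follows.

- We prove that the training risk has a plateau for $\sqrt n\ll d\ll n$, whatever the original modalities are, and characterize its height.
- For two classes, we find the sharp threshold for zero training risk.
- For every number of equal classes, we find the number of noise features needed for zero training risk, up to absolute constants.

## 2. Preliminaries

**Multi-modal learning.** Let $\mathcal N\subset\mathcal M$ be modality sets. The modalities in $\mathcal N$ supply $w\in\mathbb R^{d_0}$, where $d_0\ge0$ is fixed. Those in $\mathcal M\setminus\mathcal N$ supply $x\in\mathbb R^d$. We write $\mathbf x=(w,x)$. The label is $y\in[C]$, with class probabilities $\pi_a$, and $\Pi=\sum_a\pi_a^2$. Except in Theorem 3.8, $C$ is fixed and the $(w_i,y_i)$, $i\le n$, are i.i.d. from a fixed law.

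**Metric learning.** For $A\succeq0$ let $d_A(\mathbf x,\mathbf x')=(\mathbf x-\mathbf x')^\top A(\mathbf x-\mathbf x')$. A pair is declared similar when $d_A\le b$. The optimal training risk is
$$
\hat r_{\mathcal M}=\min_{A\succeq0,\ b\in\mathbb R}\ \frac1{n(n-1)}\sum_{i\ne j}\Big|\mathbf 1\{d_A(\mathbf x_i,\mathbf x_j)\le b\}-\mathbf 1\{y_i=y_j\}\Big|,
$$
and $r_{\mathcal M}$ is the infimum of the corresponding population risk. Since $(A,b)$ can be rescaled, $\hat r_{\mathcal M}$ is also the infimum of the empirical ramp loss, which is bounded and Lipschitz.

**Notation.** "W.h.p." means with probability tending to one as $n\to\infty$. The letter $K$ denotes absolute constants that may change. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\circ$ for the entrywise product, and $\rho(B)$ for the largest Euclidean norm of a row of $B$. The label matrix is $J_{ij}=\mathbf 1\{y_i=y_j\}$.

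## 3. Main Results

Proofs are in the appendices.

### 3.1 Key Definitions and Assumptions

**Assumption 3.1.** The $x_i$ are i.i.d. $N(0,I_d)$ and independent of all the $(w_j,y_j)$.

This holds throughout. Any nondegenerate Gaussian law gives the same results, because the class of metrics is invariant under invertible affine maps. Let $X$ be the matrix with rows $x_i$. A *block* is a set of its columns, and disjoint blocks are independent.

**Definition 3.2.** A matrix $\Gamma$ is *attainable* from a block $X$ if $\Gamma=XAX^\top-\mu I$ for some $A\succeq0$ and $\mu\in\mathbb R$.

In that case
$$
d_A(x_i,x_j)=2\mu+\Gamma_{ii}+\Gamma_{jj}-2\Gamma_{ij}\qquad(i\ne j).\tag{1}
$$
The threshold $b$ absorbs $\mu$. Sums of attainable matrices are attainable. So is $UU^\top$ whenever the columns of $U$ lie in the column space $\operatorname{col}(X)$.

**Definition 3.3.** The *offset risk* $r^{\rm off}$ is the infimum of the population error of the rules
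$$
\text{similar}\iff d_A(\mathbf x,\mathbf x')+c(\mathbf x,y)+c(\mathbf x',y')\le0,
$$
over all finite noise dimensions, all $A\succeq0$, and all measurable real functions $c$.

These rules cannot be used on test data, because each point's offset sees its own label. The number $r^{\rm off}$ depends only on the law of $(w,y)$.

### 3.2 Foundational Findings for Noise Modalities

**Lemma 3.4.** Let $B\succeq0$ be an $n\times n$ matrix independent of a block with $d\le n$ columns. Conditionally on $B$, there is a random matrix $\Gamma$, attainable with probability at least $1-2e^{-d}$, such that for all $i,j$ and $2\le q\le d$,
$$
\|\Gamma_{ij}-B_{ij}\|_{L^q}\le K\big(\rho(B)\sqrt{qn}+q\|B\|\big)/d .
$$
If $d\ge3\log n$, then with probability at least $1-1/n$,
$$
\max_{i,j}|\Gamma_{ij}-B_{ij}|\le K\,\frac{\rho(B)\sqrt{n\log n}+\|B\|\log n}{d}\le K\,\frac{\rho(B)\sqrt n\log n}{d}.\tag{2}
$$

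> **Insight 1.** Take $B$ diagonal and $q=2$. Once $d\gg\sqrt n$, noise can give every training point an arbitrary bounded offset, with negligible error on almost all pairs.

**Proposition 3.5.** We always have $r^{\rm off}\le\Pi-\max_a\pi_a^2\le1/4$. If $w$ is independent of $y$, then $r^{\rm off}=\Pi-\max_a\pi_a^2$ and $r_{\mathcal M}=\min(\Pi,1-\Pi)$.

### 3.3 Training Risk and the Impact of a Useless Modality

**Theorem 3.6 (plateau).** For every law of $(w,y)$, the following limits hold in probability.

1. If $d=o(\sqrt n)$, then $\hat r_{\mathcal M}-r_{\mathcal M}\to0$.
2. If $d/\sqrt n\to\infty$ and $d=o(n)$, then $\hat r_{\mathcal M}\to r^{\rm off}$.

> **Insight 2.** Along the plateau the number of parameters grows from about $n$ to almost $n^2$, yet the limiting risk does not move. Without informative features, memorizing the largest class and nothing else is asymptotically optimal.

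**Theorem 3.7 (two classes).** Let $y\in\{\pm1\}$ and $\mathbb E|w|^2<\infty$. Suppose that $\mathbb P(y\,a(w)<0)>0$ for every affine function $a\not\equiv0$. With an independent $g\sim N(0,1)$, put
$$
h=\min_{a\text{ affine}}\mathbb E\big(g-y\,a(w)\big)_+^2\in(0,\tfrac12].
$$
If $\limsup d/n<h$, then $\hat r_{\mathcal M}>0$ w.h.p. If $\liminf d/n>h$, then $\hat r_{\mathcal M}=0$ w.h.p.

> **Insight 3.** The expression for $h$ is the one that Candès and Sur found for linear separability. The new statement is that all $\binom n2$ distance constraints become satisfiable at the same point.

For two balanced classes and $\mathcal N=\emptyset$, the population risk of every metric is $1/2$, while the training risk behaves as follows.

| Noise dimension | $d\ll\sqrt n$ | $\sqrt n\ll d\ll n$ | $d\ge(\frac12+\varepsilon)n$ |
|---|:-:|:-:|:-:|
| Limit of $\hat r_{\mathcal M}$ | $1/2$ | $1/4$ | $0$ |

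**Theorem 3.8 (any number of classes).** There are absolute constants $0<\kappa_0<\kappa_1$ with the following property. Let $\mathcal N=\emptyset$, and fix labels that form $C\ge2$ classes of size $k=n/C\ge2$. The number $C$ may depend on $n$ arbitrarily.

1. If $d\le\kappa_0\,n\sqrt{\log C/C}$, then $\hat r_{\mathcal M}>0$ w.h.p.
2. If $d\ge\kappa_1\,n\sqrt{\log C/C}$, then $\hat r_{\mathcal M}=0$ w.h.p.

> **Insight 4.** Finer labels are easier to memorize. For matched pairs the threshold has order $\sqrt{n\log n}$, as in bilinear retrieval. For large classes, a union bound over pairs would cost $\log n$ in place of $\log C$. We avoid that cost by repairing exceptional pairs with semidefinite corrections that push every pair in the right direction.

## 4. Conclusion

A noise modality lowers the pairwise training risk in two stages. It first supplies per-point offsets, and for a fixed number of classes it needs order $n$ features to do anything more. A perfect fit becomes cheaper as the classes get smaller. We have not determined the risk in the windows $d\asymp\sqrt n$ and $0<d/n<h$, the sharp constants in Theorem 3.8, or the behaviour of non-Gaussian noise.

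## Impact Statement

This work is theoretical. It gives a baseline for judging training-risk improvements when modalities are selected.

## Appendix A. Standard Tools

We use Gaussian concentration and Poincaré inequalities, Gaussian singular-value bounds and Chevet's inequality without comment. We also use the following facts.

**(F1)** For a class of sets of VC dimension $v\ge1$, $\mathbb E\sup|\hat P-P|\le K\sqrt{v/n}$. Boolean combinations of $s$ halfspaces in $\mathbb R^d$ have VC dimension $O_s(d)$. Unions of $L$ halfspaces have VC dimension $O(dL\log 2L)$ (Blumer et al., 1989; Vershynin, 2018).

**(F2)** (Hanson–Wright.) For a standard Gaussian vector $g$ and $q\ge2$, $\|g^\top Mg-\operatorname{tr}M\|_{L^q}\le K(\sqrt q\|M\|_F+q\|M\|)$. By a net argument, for symmetric $M$, with probability at least $1-2e^{-d}$,
$$\|X^\top MX-(\operatorname{tr}M)I\|\le K(\sqrt d\|M\|_F+d\|M\|).$$

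**(F3)** (Amelunxen et al., 2014, Theorem I.) Let $\mathcal K\subset\mathbb R^n$ be a closed convex cone, let $D=\mathbb E\operatorname{dist}(g,\mathcal K)^2$, and fix $\varepsilon>0$. W.h.p., $\operatorname{col}(X)\cap\mathcal K$ is trivial if $d\le D-\varepsilon n$ and nontrivial if $d\ge D+\varepsilon n$, for $d\le n$.

**(F4)** (Altschuler et al., 2017, Lemma 7.) Let $W$ be a nonnegative $L\times L$ matrix. Let $\Delta$ be the total absolute deviation of its row and column sums from $1/L$. Some nonnegative $W'$, with all these sums equal to $1/L$, satisfies $\sum_{a,b}|W_{ab}-W'_{ab}|\le2\Delta$.

**(F5)** (Rudelson's inequality; Vershynin, 2012, Theorem 5.48.) If $\Psi$ has $n\ge2$ independent rows $\psi_i$ with common second-moment matrix $\Sigma$, then
$$\mathbb E\|\Psi\|^2\le K\big(n\|\Sigma\|+\log n\cdot\mathbb E\max_i|\psi_i|^2\big).$$

## Appendix B. Proofs for Section 3.2

**Proof of Lemma 3.4.** We use a correlation matrix memory (Kohonen, 1972), shifted by a multiple of the identity as in ellipsoid fitting. Assume $B\neq0$.

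Let $B'$ be $B$ with its eigenvalues capped at $\theta=\|B\|_F/\sqrt d$. Then $\operatorname{tr}B-\operatorname{tr}B'\le\|B\|_F^2/\theta$. By (F2), with probability at least $1-2e^{-d}$,
$$
X^\top BX\succeq X^\top B'X\succeq(\operatorname{tr}B-K\sqrt d\|B\|_F)I .
$$
With $\lambda=Kd^{-3/2}\|B\|_F$, the matrix $A=d^{-2}(X^\top BX-(\operatorname{tr}B)I)+\lambda I$ is then semidefinite. Put $\Gamma=XAX^\top-\lambda dI$, so that
$$
\Gamma_{ij}=\lambda\big(\langle x_i,x_j\rangle-d\,\mathbf 1_{i=j}\big)+d^{-2}\sum_{l,m}B_{lm}\big(\langle x_i,x_l\rangle\langle x_m,x_j\rangle-\mathbf 1_{l=m}\langle x_i,x_j\rangle\big).
$$
The first term has $L^q$ norm at most $K\sqrt q\|B\|_F/d$. Split the sum according to $S=\{i,j\}$.

- *Both indices in $S$.* With $H=(\langle x_l,x_m\rangle/d)_{l,m\in S}$, these terms equal $(HB_SH)_{ij}-H_{ij}\operatorname{tr}(B_S)/d$. The entries of $H-I$ have $L^{2q}$ norm at most $K\sqrt{q/d}$. So this differs from $B_{ij}$ by at most $K\rho(B)\sqrt{q/d}$ in $L^q$.
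- *One index in $S$.* Given $x_i,x_j$, these terms form a centred Gaussian with standard deviation at most $4d^{-2}\rho(B)\max(|x_i|,|x_j|)^3$. Its $L^q$ norm is at most $K\rho(B)\sqrt{q/d}$.
- *Neither index in $S$.* Given $x_i,x_j$, these terms form a centred Gaussian quadratic form with matrix $d^{-2}B_{S^c}\otimes x_ix_j^\top$. By (F2) its $L^q$ norm is at most $K(\sqrt q\|B\|_F+q\|B\|)/d$.

The moment bound follows from $d\le n$ and $\|B\|\le\|B\|_F\le\sqrt n\rho(B)$. For (2), take $q=3\log n$ and use Markov's inequality and a union bound. ∎

**Proof of Proposition 3.5.** Take $A=0$, with $c=-1$ on a largest class and $c=2$ elsewhere. The error is $\Pi-\pi_{\max}^2\le\pi_{\max}(1-\pi_{\max})\le1/4$.

Now let $w$ be independent of $y$, and condition on $(\mathbf x,\mathbf x')$. The value of $r_{\mathcal M}$ is immediate. An offset rule accepts the label pairs $(a,a')$ that satisfy an inequality $\alpha_a+\alpha'_{a'}\le t$. If it accepts $(a,a)$ and $(a',a')$, it also accepts $(a,a')$ or $(a',a)$.

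Let $S$ be the set of $a$ for which $(a,a)$ is accepted. If $S$ is empty, the error is at least $\Pi$. Otherwise let $a_0$ be a heaviest member of $S$. The error is at least
$$
\sum_{a\notin S}\pi_a^2+\sum_{a\in S\setminus\{a_0\}}\pi_a\pi_{a_0}\ge\Pi-\pi_{\max}^2.\qquad∎
$$

## Appendix C. Proof of Theorem 3.6

We use an observation that also underlies Livni and Mansour (2019). Suppose that all sections of a family of sets of pairs lie in a class of VC dimension $v$. Replacing one factor at a time and using (F1) gives
$$
\sup|\hat P\otimes\hat P-P\otimes P|=O_P(\sqrt{v/n}).\tag{3}
$$
Including the diagonal pairs changes an empirical risk by at most $1/n$.

**Part 1.** For each label, a section of an error set is defined by one quadratic inequality. So $v=O((d+1)^2)$, and (3) applies.

**Part 2, upper bound.** Fix a noise dimension $d'$, a matrix $A$ and a function $c$ with error below $r^{\rm off}+\varepsilon$. Truncate $c$ and then lower it by a small constant. In this way we may assume that $c$ is bounded and that the score $d_A+c+c'$ has no atom at zero.

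Use $A$ on $w$ and the first $d'$ noise columns. On the other columns apply Lemma 3.4 with $q=2$ and $B=\operatorname{diag}(c(\mathbf x_i,y_i)+\|c\|_\infty)$. By (1), the total distance of a pair is a common constant, plus its score, plus an error of $L^2$ norm $O(\sqrt n/d)=o(1)$. Threshold at that constant. The law of large numbers for U-statistics gives $\hat r_{\mathcal M}\le r^{\rm off}+\varepsilon+o_P(1)$.

**Part 2, lower bound.** Fix the sample and any $(A,b)$. Put $G_{ij}=\mathbf x_i^\top A\mathbf x_j$ and $c_i=G_{ii}/2-b/4$. Then
$$
d_A(\mathbf x_i,\mathbf x_j)\le b\iff G_{ij}\ge c_i+c_j.\tag{4}
$$
For any $c\in\mathbb R^n$, let $\operatorname{err}(c)$ be the error of the right-hand rule over all $n^2$ pairs. We replace the quadratic offsets by piecewise affine ones, using the sequential sampling idea of Goldreich, Goldwasser and Ron (1998).

Fix integers $s,T$. Give each sample an independent uniform tag $\tau_i\in[T]$, and let $\nu_t$ be the fraction with tag $t$. For $t=1,\dots,T$ in turn, update the offsets with tag $t$ as follows.

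Let $e_i(\theta)$ be the fraction of $j\in[n]$ for which $\mathbf 1\{G_{ij}-c_j\ge\theta\}\ne J_{ij}$, with the current $c$. Draw $j_1,\dots,j_s$ independently and uniformly. Among the $2s$ numbers $G_{ij_l}-c_{j_l}$ and $G_{ij_l}-c_{j_l}+1$, let $\tilde c_i$ be the first that minimizes the number of errors on this draw.

These numbers realize every threshold pattern on the draw. So (F1) gives $\mathbb Ee_i(\tilde c_i)\le e_i(c_i)+K/\sqrt s$. Fix a draw for which this inequality holds on average over the $i$ with tag $t$, and replace their offsets by $\tilde c_i$.

Since $G$ is symmetric, $\operatorname{err}$ grows by at most $2K\nu_t/\sqrt s+3\nu_t^2$. The second term covers pairs in which both tags are $t$. Over all $T$ updates the growth is at most $K/\sqrt s+3/T+o_P(1)$.

At the end, $c_i=f(\mathbf x_i,y_i,\tau_i)$. For each $(y,\tau)$, the function $f$ selects one of $2s$ affine functions of $\mathbf x$ according to their relative order. Consider all rules $\mathbf x^\top A\mathbf x'\ge f+f'$ of this form. For each $(y,\tau)$, a section of the error set is a Boolean combination of $O(s^2)$ halfspaces. So (3) holds with $v=O_{s,T,C,d_0}(d)=o(n)$.

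Each such rule is an offset rule, with $c=2f-\mathbf x^\top A\mathbf x$ and with the tag generated from one extra Gaussian coordinate. Its population error is therefore at least $r^{\rm off}$. Hence
$$\hat r_{\mathcal M}\ge r^{\rm off}-K/\sqrt s-3/T-o_P(1).$$
Let $s,T\to\infty$. ∎

## Appendix D. Proof of Theorem 3.7

Let $\mathcal L=\{(a(w_i))_{i\le n}:a\text{ affine}\}$, and define the polyhedral cones
$$
\mathcal K_\infty=\{u:y_iu_i\ge0\ \forall i\},\qquad \mathcal K_R=\{u:\exists t\ge0,\ t\le y_iu_i\le Rt\ \forall i\}.
$$
By symmetry, $\operatorname{dist}(g,\mathcal K_\infty+\mathcal L)^2$ has the law of $\min_a\sum_i(g_i-y_ia(w_i))_+^2$. The population objective is convex, and it is coercive by hypothesis. Pointwise convergence of convex functions is locally uniform, so this minimum divided by $n$ tends to $h$.

For $\mathcal K_R+\mathcal L$, use the population minimizer $a^*$ and $t=R^{-1/2}$. The squared distance divided by $n$ is then at most
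$$\mathbb E\operatorname{dist}\big(ya^*(w)-g,\,[R^{-1/2},R^{1/2}]\big)^2+o_P(1),$$
and this expectation tends to $h$ as $R\to\infty$. Distance is 1-Lipschitz in $g$, so both estimates also hold for the quantity $D$ in (F3), given $(w_i,y_i)_i$.

**Below $h$.** We may assume $d\ge1$. Suppose that $(A,b)$ fits perfectly. Then $b\ge0$. If the convex hulls of the two classes met, there would be independent random points $U,V$, one from each class, with equal means. With independent copies $U',V'$, the classical negative-type identity gives
$$
0=d_A(\mathbb EU,\mathbb EV)=\mathbb Ed_A(U,V)-\tfrac12\mathbb Ed_A(U,U')-\tfrac12\mathbb Ed_A(V,V')>b-b,
$$
which is impossible. So the classes are strictly separated by a hyperplane. After a small perturbation its noise component $Xv$ is nonzero, and $Xv\in\mathcal K_\infty+\mathcal L$. By (F3) this has probability $o(1)$.

**Above $h$.** Choose a small $\varepsilon>0$ and then a large $R$. Apply (F3) to a block of $\lceil(h+\varepsilon)n\rceil$ columns. Its column space meets $\mathcal L$ trivially almost surely. After scaling, we obtain values $u_i$ of an affine function of $\mathbf x_i$ with $1\le y_iu_i\le R$. Note that $(u_i-u_j)^2$ is a Mahalanobis distance.

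On $\lfloor\varepsilon n\rfloor$ further columns, apply (2) to $B=\operatorname{diag}(R^2-u_i^2)$. The sum of the two distances is a common constant minus $2u_iu_j$, up to a uniform $o(1)$ error. Since $u_iu_j\ge1$ within classes and $u_iu_j\le-1$ across them, the fit is perfect. ∎

## Appendix E. Proof of Theorem 3.8, Part 1

Let $C_0$ be a large absolute constant. If $C\le C_0$, keep only two classes. The argument of Appendix D applies to fixed balanced labels with $h=1/2$. It rules out a perfect fit for $d\le0.9k$, which suffices when $\kappa_0$ is small.

Let $C>C_0$. By monotonicity we may take $d=\lfloor\kappa n\sqrt{\log C/C}\rfloor$ with $\kappa=1/40$. Then $d\to\infty$ and $\delta:=d/n\le C^{-1/3}$. The plan is to match points from different classes so that they score higher, on average, than points from the same class.

**Step 1: the within-class average.** Let $I_1,I_2$ be disjoint unions of $\lfloor C/2\rfloor$ classes each. Let $M$ be the matrix of the uniform distribution on ordered pairs of distinct same-class points in $I_1\cup I_2$. Then $\operatorname{tr}M=0$, $\|M\|_F^2\le3/(nk)$ and $\|M\|\le2/n$.

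Put $S=X^\top MX$. We have $\mathbb E\|S\|_F^2=d(d+1)\|M\|_F^2\le6\kappa^2\log C$. The gradient of $\|S\|_F$ has norm at most $2\|M\|\|X\|$, so its variance is $O(1/n)$. Together with (F2), this shows that w.h.p.
$$
\|S\|_F^2\le7\kappa^2\log C,\qquad\|S\|\le K\sqrt\delta\le1/4 .
$$
Let $L=\lceil C^{1/20}\rceil$, let $P=N(0,I_d)$, and let $\hat P_1,\hat P_2$ be the empirical measures on $I_1,I_2$. W.h.p. their second-moment matrices have norm at most $4$. By (F1) and bounded differences, w.h.p. they also differ from $P$ by at most $\zeta=KL\sqrt\delta$ on every union of $L$ halfspaces.

Fix such a sample, and suppose that a perfect fit exists. Normalize $\|A\|_F=1$ and define
$$
F(u_1,\dots,u_L;v_1,\dots,v_L)=\max_{\sigma\text{ permutation}}\frac1L\sum_au_a^\top Av_{\sigma(a)} .
$$
Write $\hat{\mathbb E}$ for expectation over independent $u_a\sim\hat P_1$ and $v_b\sim\hat P_2$, and $\mathbb E$ when all have law $P$. Let $\bar c_1,\bar c_2$ be the mean offsets on $I_1,I_2$. Averaging (4) across classes and within classes gives
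$$
\hat{\mathbb E}F\le\bar c_1+\bar c_2\le\langle A,S\rangle.\tag{5}
$$

**Step 2: Gaussian points match better.** Put $R=S+A/4$, so that $\|R\|\le1/2$. Let $\omega(u,v)$ be the density, relative to $P\otimes P$, of a jointly Gaussian pair with marginals $P$ and cross-covariance $R$. Then
$$
\mathbb E\omega^2=\det(I-R^2)^{-1}\le e^{2\|R\|_F^2}\le2C^{28\kappa^2}\le2C^{1/40}.
$$
Let $W_{ab}=\omega(u_a,v_b)/L^2$. Then $\mathbb E\sum_{a,b} W_{ab}\,u_a^\top Av_b=\langle A,R\rangle$. Since $\omega$ has conditional mean one in each variable, the deviation in (F4) satisfies $\|\Delta\|_{L^2}\le2\sqrt{\mathbb E\omega^2/L}$.

By Birkhoff's theorem, $F\ge\sum_{a,b} W'_{ab}\,u_a^\top Av_b$. By (F2), $\max_{a,b}|u_a^\top Av_b|$ has $L^2$ norm at most $K\log L$. Cauchy–Schwarz now gives
$$
\mathbb EF\ge\langle A,S\rangle+\tfrac14-KC^{-1/80}\log C.\tag{6}
$$

**Step 3: transfer to the sample.** Let $f(x)=\max_{b\le L}(\langle a_b,x\rangle+\theta_b)$ with $|a_b|\le1$. Subtract a constant so that $f(0)=0$. Then $f^2\le\sum_b\langle a_b,x\rangle^2$, so $\hat P_lf^2+Pf^2\le5L$. Each set $\{f>t\}$ is a union of $L$ halfspaces. Therefore
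$$
|\hat P_lf-Pf|\le\int_{\mathbb R}\min(\zeta,5L/t^2)\,dt\le KL\delta^{1/4}.
$$
As a function of one $u_a$, $F$ is a maximum of $L$ affine functions with slopes $Av_b/L$. The symmetric statement holds for one $v_b$. Also $\max_b|Av_b|$ has mean at most $2\sqrt L$ for any assignment of the three laws to the $v_b$.

Replacing the $2L$ laws one at a time gives
$$
|\hat{\mathbb E}F-\mathbb EF|\le KL^{3/2}\delta^{1/4}\le KC^{-1/120}.
$$
For large $C_0$, this contradicts (5) and (6). ∎

## Appendix F. Proof of Theorem 3.8, Part 2

Let $\delta=\kappa\sqrt{\log C/C}$, where $\kappa$ is now a large absolute constant. The constants $K$ do not depend on $\kappa$. We show that $3\delta n$ columns suffice. If $\delta\ge1/3$, then $\operatorname{col}(X)=\mathbb R^n$ and $J$ is attainable. So assume $\delta<1/3$, which forces $C\ge\kappa^2$.

By (1), it is enough to attain a matrix with the following property.

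> **(∗)** The diagonal entries are within $0.1$ of a common value. The off-diagonal entries are at least $3/4$ within classes and at most $1/4$ across classes.

We repair errors on fresh blocks, as do Barnfield et al. (2026) and the perceptron constructions that they cite. Our repairs use the matrix
$$Q=CJ-\mathbf 1\mathbf 1^\top,$$
which is the Gram matrix of the vectors $q_{y_i}=\sqrt C(e_{y_i}-\mathbf 1/C)\in\mathbb R^C$. If $\Phi\succeq0$ has nonnegative entries, then $Q\circ\Phi\succeq0$. Adding it raises within-class entries by at least $\Phi_{ij}$ and lowers cross-class entries by $\Phi_{ij}$.

### F.1 Three tools

**Planting.** Let $V\in\mathbb R^{n\times r}$ be independent of a block $X$ with $d$ columns, where $r\le d\le n$. Write $V=OH$, where $O$ has $r$ orthonormal columns. Put $Y=O^\top X$, which is independent of $(I-OO^\top)X$. Then
$$
XY^\top(YY^\top)^{-1}H=V+(I-OO^\top)\,\Xi M,\qquad M=(YY^\top)^{-1/2}H.\tag{7}
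$$
Here $\Xi$ can be taken to be a standard Gaussian $n\times r$ matrix independent of $Y$.

**Lemma F.1.** Let $\theta_1,\dots,\theta_n$ be i.i.d. uniform on $S^{C-1}$. Let $\phi(\theta,\theta')=a\langle\theta,\theta'\rangle^m$ with $a>0$ and $m$ even, and put $s=\|\phi\|_{L^2}$. Let $\Phi_{ij}=\phi(\theta_i,\theta_j)\mathbf 1_{i\ne j}$. Then $\rho(\Phi)$ and $|\lambda_{\min}(\Phi)|$ both have mean at most $K3^{m/2}s\sqrt{n\log n}$.

*Proof.* An even polynomial $f$ of degree at most $m$ on the sphere extends to a homogeneous polynomial of degree $m$. Gaussian hypercontractivity and polar coordinates give $\|f\|_{L^4}\le3^{m/2}\|f\|_{L^2}$ on the sphere.

Consider any kernel that is such a polynomial in $\langle\theta,\theta'\rangle$ and has $L^2$ norm at most $s$. Each squared row norm of its zero-diagonal or decoupled sample matrix has mean at most $ns^2$ and variance at most $n9^ms^4$. So the largest has mean at most $2\cdot3^mns^2$. This bounds $\rho(\Phi)$.

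The kernel $\phi$ is semidefinite and is diagonalized by spherical harmonics. Write $\phi=\phi_1+\phi_2$, where $\phi_1$ collects the eigenvalues above $s/\sqrt n$. The constant $\phi_1(\theta,\theta)$ is the trace of $\phi_1$, which is at most $s\sqrt n$. So the zero-diagonal matrix of $\phi_1$ is $\succeq-s\sqrt nI$.

Averaging over random bipartitions of $[n]$ shows that the zero-diagonal matrix of $\phi_2$ has expected norm at most $4\mathbb E\|\Psi\|$. Here $\Psi_{ij}=\phi_2(\theta_i,\theta'_j)$ for an independent sample $\theta'$.

Given $\theta'$, the rows of $\Psi$ are independent. Their second-moment matrix $\Sigma$ is the Gram matrix of the functions $\phi_2(\cdot,\theta'_j)$. These functions are i.i.d. in a finite-dimensional space and have norm at most $s$. Their second-moment operator has norm at most $s^2/n$. So (F5) gives $\mathbb E\|\Sigma\|\le Ks^2\log n$. A second use of (F5), with the row bound above, gives $\mathbb E\|\Psi\|^2\le K3^ms^2n\log n$. Finally, $\lambda_{\min}(\Phi)\le0$ because $\operatorname{tr}\Phi=0$. ∎

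For $u\in\mathbb R^n$ write $|u|_p=(n^{-1}\sum_i|u_i|^p)^{1/p}$, and let $|\cdot|_\infty$ be the maximum norm. The next lemma plants $V$ without any exceptional rows.

**Lemma F.2.** Fix $V\in\mathbb R^{n\times r}$ and a seminorm $\nu$ on $\mathbb R^r$. Let $X$ be a block with $d\le n$ columns, and let $\xi\sim N(0,V^\top V/d)$. Suppose that $p\ge\max(4,\log(n/d))$ and $\max(p,\log r)\le(\log n)^{1/3}$. For large $n$, with probability at least $1-n^{-1/2}$, there is a matrix $Z$ with rows $z_i$ such that $\operatorname{col}(V+Z)\subset\operatorname{col}(X)$ and
$$
\max_i\nu(z_i)\le K\|\nu(\xi)\|_{L^p},\qquad |Za|_p\le K\sqrt{p/d}\,|Va|\quad\text{for all }a\in\mathbb R^r .
$$

*Proof.* Put $V_1=V$. For $s=1,\dots,s_0=\lceil\log n\rceil$, apply (7) to $V_s$ on $d_s=\lfloor d/(2s^2)\rfloor=n^{1-o(1)}$ fresh columns. Except with probability $e^{-d_s/K}$, we have $M^\top M\preceq2V_s^\top V_s/d_s$.

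Condition on $M$. Call a row $\gamma$ of $\Xi$ *bad* if $\nu(M^\top\gamma)>K_1s\|\nu(M^\top g)\|_{L^p}$, where $K_1$ is a large absolute constant. Split $\Xi=\Xi_{\rm good}+\Xi_{\rm bad}$ by rows. By Markov's inequality,
$$\mathbb P(\text{bad})\le(K_1s)^{-p}\le(d/n)^2\big(e^2/(K_1s)\big)^4.$$
Cauchy–Schwarz gives $\|\mathbb E\gamma\gamma^\top\mathbf 1_{\rm bad}\|\le\sqrt{3\mathbb P(\text{bad})}\le d_s/(400n)$. By Chebyshev's inequality, $\Xi_{\rm bad}^\top\Xi_{\rm bad}$ is within $n^{0.9}$ of its mean in Frobenius norm, except with probability $3r^2n^{-0.8}$.

Thus, except with probability $n^{-0.7}$,
$$
\|\Xi_{\rm bad}\|^2\le \frac{d_s}{200},\qquad\|O^\top\Xi\|^2\le\frac{d_s}{200},\qquad|\Xi a|_p\le K\sqrt p\,|a|\ \text{ for all }a .
$$
The last bound follows from Chevet's inequality and concentration, since $n^{1/p}\ge\sqrt r+\log n$.

Put $V_{s+1}=(OO^\top\Xi-\Xi_{\rm bad})M$ and $Z_s=\Xi_{\rm good}M$. The columns of $V_s+Z_s-V_{s+1}$ lie in $\operatorname{col}(X)$, and $V_{s+1}^\top V_{s+1}\preceq V_s^\top V_s/16$. Hence at step $s$,
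$$M^\top M\preceq5s^2\,16^{1-s}\,V^\top V/d.$$
Moments of a seminorm of a centred Gaussian increase with its covariance. So $Z_s$ satisfies both conclusions with the summable extra factor $s^24^{-s}$.

The remainder satisfies $V_{s_0+1}^\top V_{s_0+1}\preceq V^\top V/d$, which gives the second conclusion for it. Each of its rows $v$ satisfies $vv^\top\preceq V^\top V/d$, which gives the first. Take $Z=\sum_sZ_s-V_{s_0+1}$. ∎

### F.2 The construction

Let $V_0$ be the $n\times C$ matrix with rows $e_{y_i}$, so that $V_0V_0^\top=J$. Put
$$\sigma^2=k/\lceil\delta n\rceil\le1/(\kappa\sqrt{C\log C}).$$
The estimates in each case are uniform in $C$.

**Case I: $C\ge n^{1/100}$.** Apply (2) to $B=J$ on $\lceil\delta n\rceil\ge\kappa\sqrt{nk\log C}$ columns. Here $\rho(J)=\sqrt k$ and $\|J\|=k$. The error is at most $K/\kappa$, which gives (∗).

**Case II: $\log^2n\le C<n^{1/100}$.** Apply (7) to $V_0$ on $\lceil\delta n\rceil$ columns, and call the result $U$. Let $g_i=|g_i|\theta_i$ be the rows of $\Xi$. W.h.p.:

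- $|g_i|^2\le2C$ and $|g_i|_\infty\le K\sqrt{\log n}$ for every $i$;
- every class mean of the $g_i$ has squared norm at most $2C/k$;
- $\|M-\sigma I\|\le K\sqrt{C/(\delta n)}$.

Hence $|u_i-e_{y_i}-\sigma g_i|\le n^{-0.4}$. Since $\sigma^2\log n\to0$, we have uniformly
$$\langle u_i,u_j\rangle=J_{ij}+\sigma^2\langle g_i,g_j\rangle+o(1).$$

Take $m=2\lceil10\log C\rceil$ and $\phi=(20\sigma^2C\langle\theta,\theta'\rangle)^m$. The inequality $t\le0.1+(10t)^m$ gives
$$\sigma^2|\langle g_i,g_j\rangle|\le0.1+\phi(\theta_i,\theta_j).$$
Since $\|\langle\theta,\theta'\rangle\|_{L^{2m}}\le\sqrt{2m/C}$, we have $3^{m/2}\|\phi\|_{L^2}\le(K/\kappa)^m\le C^{-20}$. Put $\lambda=\sqrt n\,C^{-10}$. By Lemma F.1, w.h.p. $\Phi+\lambda I\succeq0$ and $\rho(\Phi)\le\lambda$.

Set
$$
B=Q\circ(\Phi+\lambda I)+\operatorname{diag}\big(\max_j|u_j|^2-|u_i|^2\big)\succeq0 .
$$
Then $\rho(B)\le2C\lambda+KC\le3\sqrt n\,C^{-9}$. By (2), a second block of $\lceil\delta n\rceil$ columns attains $B$ up to an error of $KC^{-9}\log n/\delta=o(1)$.

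The matrix $UU^\top+B$ has constant diagonal. Its other entries are at least $0.9-o(1)$ within classes and at most $0.1+o(1)$ across them. This gives (∗).

**Case III: $C<\log^2n$.** Here the repair itself leaves exceptional pairs, so we iterate. Define
$$
\Lambda_0=C,\quad m_t=2\lceil10\log\Lambda_t\rceil,\quad\Lambda_{t+1}=\Lambda_t^{4m_t},\quad\varepsilon_t=2^{-t}/100,\quad \ell_t=\lceil2^{-t}\delta n\rceil .
$$
Let $T$ be the first index with $\Lambda_T\ge\log^2n$. Then $T=O(\log\log n)$ and $\log\Lambda_{T+1}=O((\log\log n)^4)$. Since $C$ is large, $1/\varepsilon_{t+1}\le\Lambda_t$ and $n/\ell_{t+1}\le\Lambda_t$.

At stage $t\le T$ we have a target $V_t$ with at most $\Lambda_t$ columns. We apply Lemma F.2 to it with $p=2m_t$ on $\ell_t$ fresh columns. The bounds above verify the hypotheses of that lemma. We shall choose the seminorm so that the rows $z_i$ of the resulting $Z_t$ satisfy
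$$
|z_i|^2\le\Lambda_t,\qquad|V_tz_i|_\infty\le\varepsilon_t,\qquad|Z_tz_i|_{2m_t}\le\varepsilon_t/3.\tag{8}
$$
The next target $V_{t+1}$ has rows $q_{y_i}\otimes(z_i/\sqrt{\varepsilon_t})^{\otimes m_t}$. It has at most $C\Lambda_t^{m_t}\le\Lambda_{t+1}$ columns. With $(\Phi_t)_{ij}=(\langle z_i,z_j\rangle/\varepsilon_t)^{m_t}$, (8) gives
$$
V_{t+1}V_{t+1}^\top=Q\circ\Phi_t,\qquad\rho(Q\circ\Phi_t)\le\sqrt n\,C\,3^{-m_t}\le\sqrt n\,\Lambda_t^{-19}.\tag{9}
$$

*Stage $0$.* Here $\xi\sim N(0,\sigma^2I_C)$. Take $\nu(z)=|z|/\sqrt C+|z|_\infty/\sqrt{\log C}$, for which $\|\nu(\xi)\|_{L^p}\le K\sigma$. The three quantities in (8) are at most $K\sigma^2C$, $K\sigma\sqrt{\log C}$ and $K\sigma^2\sqrt{C\log C}$. So (8) holds for large $\kappa$.

*Stage $t+1\le T$.* Abbreviate $\Lambda=\Lambda_t$, $m=m_t$ and $V=V_{t+1}$, with rows $v_j$. We have $p=O(\log^2\Lambda)\le\Lambda$ and $|v_j|^2\le\Lambda^{2m+1}$. So $|\xi|$ has $L^p$ norm at most $\Lambda^{m+2}$. By (9), each $\langle v_j,\xi\rangle$ has variance $|Vv_j|^2/\ell_{t+1}\le\Lambda^{-37}$.

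The rows $v_j$ lie in $C$ images of a ball of radius $\Lambda$ and dimension at most $\Lambda$, under maps with Lipschitz constant at most $\Lambda^{m+1}$. So the set of rows contains a $\Lambda^{-2m}$-net of itself of size at most $C(3\Lambda^{3m+2})^\Lambda\le e^{\Lambda^2}$. It follows that
$$
\big\||V\xi|_\infty\big\|_{L^p}\le K\Lambda\cdot\Lambda^{-18.5}+\Lambda^{-2m}\Lambda^{m+2}\le\Lambda^{-17}.
$$
Take $\nu(z)=\Lambda^{17}|Vz|_\infty+\Lambda^{-m-2}|z|$. The three quantities in (8) are at most $K\Lambda^{2m+4}$, $K\Lambda^{-17}$ and $K\sqrt{pn/\ell_{t+1}}\,\Lambda^{-17}\le K\Lambda^{-16}$. So (8) holds at stage $t+1$.

*Last block.* All stages succeed w.h.p. By (9),
$$
\sum_{t\le T}(V_t+Z_t)(V_t+Z_t)^\top+V_{T+1}V_{T+1}^\top=J+\sum_{t\le T}\big[V_tZ_t^\top+Z_tV_t^\top+Z_tZ_t^\top+Q\circ\Phi_t\big].
$$
At stage $t$ we have $|\langle z_i,z_j\rangle|\le\varepsilon_t+(\Phi_t)_{ij}$. By (8), the entries of the $t$-th bracket are therefore at least $-3\varepsilon_t$ within classes and at most $3\varepsilon_t$ across them. Also $\sum_t3\varepsilon_t\le0.06$.

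Add a nonnegative diagonal matrix $D$, with entries at most $n^{o(1)}$, to make the diagonal constant. The sum over $t$ on the left is attainable. The remaining part $B=V_{T+1}V_{T+1}^\top+D$ has $\rho(B)\le2\sqrt n\,\Lambda_T^{-19}$. By (2), $\ell_{T+1}$ fresh columns attain it up to an error of $K\Lambda_T^{-18}\log n=o(1)$. This gives (∗) with $\sum_{t\le T+1}\ell_t\le3\delta n$ columns. ∎
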